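# Deciding Whether a Pushdown System with an Upper Stack Has a Regular Set of Successors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pushdown system with an upper stack (UPDS) keeps popped symbols above its stack pointer until a push overwrites them. Pommellet, Diaz and Touili showed that the set $post^*$ of successors of a regular set of configurations need not be regular, and proposed to approximate it. We ask whether one can tell when no approximation is needed. We prove that, given a UPDS and a regular set of initial configurations, it is decidable whether $post^*$, taken over all control states and both stacks, is regular. If it is, finite automata for it can be computed. The problem is PSPACE-hard, and our algorithm is nonelementary. In contrast, it is undecidable whether two UPDSs have the same set of successors.

**Keywords:** pushdown systems, upper stack, regularity problem, factorization forests

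## 1 Introduction

Popping a machine stack moves a pointer and leaves the data in memory. Pommellet, Diaz and Touili [1] model this by adding a write-only *upper stack* to a pushdown system. The addition destroys the classical regularity of reachability sets [2, 3]. They show that $post^*$ is context-sensitive but may be non-regular, and they construct a regular over-approximation.

Some systems nevertheless have a regular set of successors. For these, a finite automaton describes exactly what can be left in memory, and with which call stack. Can such systems be recognized, and can the automaton be found?

There are two sources of non-regularity. First, the upper stack may be assembled from the leftovers of many calls, whose number is limited by the lower stack. Second, the distance from the stack pointer to the leftovers that must be preserved acts as a counter. Detecting either phenomenon does not settle the question, since other runs may produce the missing configurations and restore regularity. Nor can we rely on comparing the sets produced by two families of runs, because that problem is undecidable.

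We show that if $post^*$ is regular, then both resources can be cut off at computable thresholds. Our results are the following:

- given a UPDS and a regular set $\mathcal C$, it is decidable whether $post^*(\mathcal C)$ is regular, and automata for it can then be computed (Theorem 16);
- this problem is PSPACE-hard (Theorem 17);
- equality of the sets of successors of two UPDSs is undecidable (Theorem 18).

**Paper outline.** Section 2 recalls the model. Section 3 turns it into a machine that reads the upper stack by running backwards. Sections 4 and 5 establish the two thresholds, and Section 6 derives the three theorems. Related work is discussed in Section 7, and open questions in Section 8.

## 2 Pushdown systems with an upper stack

**Definition 1 ([1]).** A UPDS $\mathcal P=(P,\Gamma,\Delta)$ has finite sets of control states, stack symbols and rules. A configuration $\langle p,w_u,w_l\rangle$ consists of a state, an upper stack and a lower stack. From $\langle p,w_u,\gamma w_l\rangle$:

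- a *switch* rule $(p,\gamma)\to(p',\gamma')$ leads to $\langle p',w_u,\gamma'w_l\rangle$;
- a *pop* rule $(p,\gamma)\to(p',\varepsilon)$ leads to $\langle p',w_u\gamma,w_l\rangle$;
- a *push* rule $(p,\gamma)\to(p',\gamma'\beta)$ leads to $\langle p',w_u^-,\gamma'\beta w_l\rangle$, where $w_u^-$ is $w_u$ without its last letter and $\varepsilon^-=\varepsilon$.

Let $\bar\Gamma$ be a disjoint copy of $\Gamma$. A set $\mathcal C$ is *regular* if $\{\bar w_uw_l\mid\langle p,w_u,w_l\rangle\in\mathcal C\}$ is regular for each $p$. It is then given by one nondeterministic automaton per state. The set of configurations reachable from $\mathcal C$ is $post^*(\mathcal P,\mathcal C)$. We write $w^R$ for the mirror image of $w$.

The next construction comes from [1]. We need the additional fact that its auxiliary configurations form a regular set.

**Lemma 2.** *From $\mathcal P$ and a regular set $\mathcal C$, one can compute a UPDS whose set of successors of $\langle p_0,\varepsilon,\bot\rangle$ is the union of*
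$$\{\langle p,w_u,w_l\bot\rangle\mid\langle p,w_u,w_l\rangle\in post^*(\mathcal P,\mathcal C)\}$$
*and a regular set of configurations in new states. The new symbol $\bot$ is never removed.*

*Proof.* The system guesses $p$. It pushes a word $\bar w_uw_l$ with $\langle p,w_u,w_l\rangle\in\mathcal C$ by simulating an automaton for the mirror language. It then unbars and pops the barred symbols one by one, and enters $p$.

During the first stage, the upper stack is empty and the lower stacks form a regular set in each state. During the second, the stacks are $v$ and $\bar v'w_l\bot$ with $\langle p,vv',w_l\rangle\in\mathcal C$, up to the bar on the top symbol. These configurations also form a regular set. ∎

We may therefore assume that the only initial configuration is $\langle p_0,\varepsilon,\bot\rangle$ and that the lower stack is never empty. We write $post^*$ for its set of successors.

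## 3 Reading the upper stack backwards

### 3.1 The backward machine

The *backward machine* has states $Q=P\times\Gamma$. Its configuration $c=((p,\gamma),u)$ stands for control state $p$ and lower stack $\gamma u$, and has *height* $|c|=|u|$. Its moves undo the rules of Definition 1:

- a switch rule gives a *flat* move $((p',\gamma'),u)\to((p,\gamma),u)$;
- a push rule gives a *down* move $((p',\gamma'),\beta u)\to((p,\gamma),u)$;
- a pop rule gives, for each $\beta$, an *up* move $((p',\beta),u)\to((p,\gamma),\beta u)$ *labelled* $\gamma$.

Until Section 6, runs and configurations are those of this machine. A run is *accepting* if it ends in $((p_0,\bot),\varepsilon)$.

To execute a run from $c$ with *slack* $k$, place a *ceiling* at height $|c|+k$. An up move that passes the ceiling raises it by one and *reads* its label. Every other move is *silent*. At any time, the slack is the distance from the current height to the ceiling. Let $V(c,k)$ be the set of words read by accepting runs from $c$ with slack $k$.

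Adding $j$ to the initial slack deletes the first $j$ letters of the word read, or all of them if there are fewer. We call this *raising the ceiling*.

The machine is *tame* if there are only finitely many distinct languages $V(c,k)$.

**Lemma 3.** *For $c=((p,\gamma),u)$, we have $V(c,0)=\{z\mid\langle p,z^R,\gamma u\rangle\in post^*\}$. If $post^*$ is regular, then the machine is tame.*

*Proof.* Number the memory cells from the bottom of the lower stack. After a run of the UPDS, the upper stack occupies the cells that once belonged to the lower stack and no longer do. Each holds the symbol most recently popped from it. In the reversed run, that pop is the first up move to the corresponding height. This gives the equality.

If $post^*$ is regular, its languages have finitely many quotients, so the $V(c,0)$ form a finite family of regular languages. By raising the ceiling, $V(c,k)$ is a union of left quotients of $V(c,0)$, possibly with $\varepsilon$ added. ∎

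### 3.2 Excursions can be stretched

An *excursion* is a possibly empty run that ends at its initial height, called its *base*, and never goes below it. Its *type* is the pair of its first and last states. Its *rise* is its greatest height minus its base. An excursion can be executed on top of any stack.

We only consider types that some excursion has. There are at most $N=|Q|^2$ of them. In a shortest excursion of a given type, nested excursions with different bases have different types. Hence every type has a *low* excursion, meaning one of rise less than $N$.

Match up and down moves like parentheses. The unmatched moves cut any run into excursions separated by down moves, followed by excursions separated by up moves. We call this the *decomposition* of the run. Put $\pi=N!$.

**Lemma 4.** *If an excursion reads $w$ with slack $k\ge2N$, then some excursion of the same type reads $w$ with slack $k+\pi$. Consequently $V(c,k)\subseteq V(c,k+\pi)$ for $k\ge2N$.*

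*Proof.* Measure heights from the base. View the excursion as a tree, in which the children of an excursion are its maximal sub-excursions based one level higher. On each branch, select the first node, if any, that has the same type as one of its proper ancestors. The selected nodes are disjoint and have bases at most $N$. Every up move to a height above $N$ lies in one of them.

Let $\eta$ be selected, and let $\lambda\eta\mu$ be an ancestor of the same type, based $d\le N$ levels lower. Make the excursions in the decompositions of $\lambda$ and $\mu$ low, obtaining $\lambda'$ and $\mu'$. Replace $\eta$ by $(\lambda')^{\pi/d}\eta(\mu')^{\pi/d}$. Do this for every selected node.

The moves of the selected nodes are raised by exactly $\pi$ and keep their order. All other moves stay below $2N+\pi\le k+\pi$. So the word read is unchanged.

For the last assertion, apply this to each excursion in the decomposition of an accepting run. ∎

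It is convenient to record heights modulo $\pi$. Replace $Q$ by $Q\times\mathbb Z_\pi$. Up moves increment the residue, down moves decrement it, and acceptance ignores it. The label of an up move also carries its target residue. This preserves tameness and Lemma 4. From now on, $Q$ and $N=|Q|^2$ refer to the enlarged machine, while $\pi$ keeps its value.

Consecutive letters of a word that is read have consecutive residues. **We only consider input words with this property, and restrict products of languages to such words.**

A slack $k$ *fits* a word $z$ at a state of residue $i$ if $z$ is empty or begins with residue $i+k+1$. A word can only be read with a fitting slack. If the slack fits $z$ and a prefix of $z$ is read, then the new slack fits the rest.

### 3.3 Limit languages

The *limit language* of $c$ is
$$K(c)=\bigcup_{k\ge2N}V(c,k).$$
Similarly, $K_X$ is the set of words read by excursions of type $X$ with slack at least $2N$. By Lemma 4, a word in one of these languages can be read with every sufficiently large fitting slack. Together with raising the ceiling, this gives:

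- **(K1)** $K(c)$ and $K_X$ are closed under suffixes, and $\varepsilon\in K_X$;
- **(K2)** if $c\to^*c'$, then $K(c')\subseteq K(c)$;
- **(K3)** $K_{(q,r)}K(r,u)\subseteq K(q,u)$.

We say that $X$ *covers $w$ before $t$* if $ws\in K_X$ for some prefix $s$ of $t$. By (K1), $X$ then covers every factor of $w$ before the part of $wt$ that follows that factor.

Write $t\equiv t'$ if two conditions hold: $t$ and $t'$ are both empty or begin with the same residue, and each type covers the same words before $t$ as before $t'$. Then $t\equiv t'$ implies $yt\equiv yt'$. Indeed, $X$ covers $w$ before $yt$ exactly when $ws\in K_X$ for a prefix $s$ of $y$, or $X$ covers $wy$ before $t$.

The next two lemmas assume nothing about the regularity of the $K_X$.

**Lemma 5.** *The equivalence $\equiv$ has at most $J=1+\pi\,2^{N|\Gamma|^N}$ classes.*

*Proof.* Associate with $t$ the set of triples $(q,v,q')$ with $|v|=N$ such that some run from $(q,v)$ to $(q',\varepsilon)$ reads a prefix of $t$ with slack $0$. Let $t$ and $t'$ have the same triples and the same first residue. Suppose that $X$ covers $w$ before $t$. The case $w=\varepsilon$ is trivial.

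Otherwise, take a witnessing excursion. Just after reading $w$, it has slack $0$ and is more than $2N$ above its base. Its portion from there until it first gets $N$ levels lower yields a triple of $t$. Replace this portion by a run for the same triple that reads a prefix of $t'$. Afterwards the slack is at least $N$, so the excursion can be completed silently with down moves and low excursions. Thus $X$ covers $w$ before $t'$. ∎

**Lemma 6.** *Let $X=(q,r)$ cover $w$ before $t$, and let $k\ge N(|w|+3)$ fit $wt$ at $q$. If $t\in V((r,u),k+|w|)$, then $wt\in V((q,u),k)$.*

*Proof.* Scan a witnessing excursion from left to right. Whenever an up move is made with slack exactly $2N$, call the excursion from this move to its matching down move an *atom*, and resume the scan after it. Outside atoms the slack is at least $2N$, so all reading happens in atoms.

Keep the atoms that read a letter of $w$. There are at most $|w|$ of them, and together they read $ws$ for a prefix $s$ of $t$. Regard each as a new flat move. Among the excursions of type $X$ that use each new move once, in the given order, choose a shortest one. Nested excursions in it with different bases differ in their type or in their number of new moves. Its rise is therefore less than $N(|w|+1)$.

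Execute it with slack $k$. The slack stays above $2N$ outside the kept atoms, so the ordinary moves are silent. At each kept atom, the slack fits the nonempty word that the atom reads, and is thus congruent to $2N$ modulo $\pi$. By Lemma 4, the atom can be stretched to read that word.

We obtain an excursion that reads $ws$ and ends with slack $k+|w|+|s|$. By raising the ceiling, the rest of $t$ is accepted from $(r,u)$ with this slack. ∎

## 4 Bounding the number of reading excursions

**In Sections 4 and 5 the machine is assumed to be tame.** All constants are computed from its size alone.

Consider a run that pops a stack word $x$ by alternating excursions and down moves, starting in $q$ and ending in $q'$ with its last down move. It determines a sequence of $|x|$ types. Let $Out(q,x,q')$ be the set of all subsequences of such sequences. For $\alpha=X_1\cdots X_m$, put $K_\alpha=K_{X_1}\cdots K_{X_m}$. Decomposing runs and using (K1)–(K3), we get
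$$K(q,xu)=\bigcup_{q'}\ \bigcup_{\alpha\in Out(q,x,q')}K_\alpha K(q',u).\tag{1}$$

Call $x$ *$B$-sparse* if, for all $q$ and $u$, the terms with $|\alpha|\le B$ suffice in (1). Letters are $1$-sparse. The product of a $B$-sparse word and a $B'$-sparse word is $(B+B')$-sparse. Our aim is a bound that works for all words.

Let $[x]_B$ be the $Q\times Q$ matrix of the sets $Out(q,x,q')$, restricted to sequences of length at most $B$. Under union and truncated concatenation, matrices of such sets form a finite monoid $M_B$. The map $x\mapsto[x]_B$ is a morphism.

The idea of the next proof is to pump the stack and the input together. Tameness forces a fixed stack to accept all the pumped inputs. A single excursion must then read a whole period, and this provides a shortcut in the original run.

**Lemma 7.** *From $B\ge1$ one can compute $B'$ such that $x_1\cdots x_n$ is $B'$-sparse whenever the $x_i$ are $B$-sparse and have the same idempotent image in $M_1$.*

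*Proof.* Fix the idempotent $e$. Call a $B$-sparse word with image $e$ a *block*. Let $S(q)$ be the set of states $q'$ such that $Out(q,x,q')\ne\emptyset$, where $x$ is a block or any nonempty product of blocks. If $q'\in S(q)$, then $S(q')\subseteq S(q)$.

By induction on $r$, we find $b_r$ such that the terms with $|\alpha|\le b_r$ suffice in (1) whenever $x$ is a product of blocks and $|S(q)|\le r$. Then $B'=b_{|Q|}$ works. Empty products are trivial, and we can take $b_0=0$.

Let $r\ge1$ and $b=B+b_{r-1}$. By Ramsey's theorem, compute $R$ such that every colouring of the pairs of $R$ points with $|Q|\,J\,|M_b|$ colours has a monochromatic triangle. We show that $b_r=2RB+b$ works.

*Choosing a factorization.* Let $z\in K(q,x_1\cdots x_nu)$, and put $u_i=x_{i+1}\cdots x_nu$ and $q_0=q$. Applying sparseness block by block gives $z=w_1\cdots w_\ell z_\ell$, where
$$w_i\in K_{\alpha_i},\qquad\alpha_i\in Out(q_{i-1},x_i,q_i),\qquad|\alpha_i|\le B,\qquad z_\ell\in K(q_\ell,u_\ell).$$
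Here we stop at the first $\ell$ with $S(q_\ell)\ne S(q)$, or at $\ell=n$ if there is none.

Call $i$ *active* if $w_i\ne\varepsilon$, and take $\alpha_i=\varepsilon$ otherwise. Choose such a factorization with the fewest active indices. If there are at most $2R$, we are done, after applying the induction hypothesis to $z_\ell$ if $\ell<n$.

*Pumping.* Suppose that there are more, and put $z_i=w_{i+1}\cdots w_\ell z_\ell$. Take the 2nd, 4th, …, $2R$-th active indices. Colour a pair $i<j$ of them by $q_i$, the $\equiv$-class of $z_i$, and $[x_{i+1}\cdots x_j]_b$.

Let $i<j$ be the first two points of a monochromatic triangle. Put
$$p=q_i=q_j,\qquad x'=x_{i+1}\cdots x_j,\qquad y=w_{i+1}\cdots w_j,\qquad t=z_j.$$
Then $[x']_b$ is idempotent, $p\in S(p)=S(q)$, and $yt\equiv t$. Hence $y^mt\equiv t$ for all $m$.

By (1), $y^mt\in K(p,(x')^mu_j)$. These languages increase with $m$ by (K2), and tameness allows only finitely many of them. So there is $m_0\ge1$ such that
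$$y^mt\in K(p,\xi u)\ \text{ for all }m,\qquad\text{where }\xi=(x')^{m_0}x_{j+1}\cdots x_n.$$

We claim that
$$yt\in K_\alpha K(q',u)\ \text{ for some }q'\text{ and }\alpha\in Out(p,\xi,q')\text{ with }|\alpha|\le b.\tag{2}$$
This will finish the proof. Indeed, $[\xi]_b=[x_{i+1}\cdots x_n]_b$, so $\alpha_1\cdots\alpha_i\alpha$ is a suitable sequence for $z$, of length at most $2RB+b$.

*Proof of (2).* Apply sparseness to each block of $\xi$. This cuts $y^mt$ into a number of factors bounded independently of $m$, each in some $K_Y$, followed by a remainder in some $K(q',u)$. For large $m$, one of the $m$ copies of $y$ is not cut. If it lies in the remainder, then (2) holds with $\alpha=\varepsilon$, by (K1).

Otherwise it lies in a factor belonging to $K_Y$, where $Y$ is used in a block that leads from a state $p'$ to a state $p''$. Then $Y$ covers $y$ before some $y^{m'}t$, and therefore before $t$.

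Suppose that $S(p'')=S(p)$. Then $p\in S(p'')$, and also $p'\in S(p)$. As $e^3=e$, we have $Y\in Out(p,x_{i+1},p)$. Choose a prefix $s$ of $t$ with $ys\in K_Y$, and change the factorization of $z$ as follows:

- use the state $p$ at all indices from $i$ to $j$;
- let index $i+1$ read $ys$ using $Y$, and make $i+2,\dots,j$ inactive;
- remove $s$ from the subsequent factors, as (K1) permits.

At least two active indices have been replaced by one. This contradicts minimality.

Hence $S(p'')\subsetneq S(p)$. Let $\alpha'$ be the sequence of types used after $Y$ in its block, and let $\xi'$ be the part of $\xi$ after that block. The language $Z=K_{\alpha'}K(p'',\xi'u)$ is suffix-closed and contains the word $z'$ that follows the factor of $Y$.

If $t=sz'$ for some $s$, then that factor ends with $ys$, so $yt\in K_YZ$. Otherwise $t$ is a suffix of $z'$. All suffixes of $t$ are then in $Z$, and again $yt\in K_YZ$ because $Y$ covers $y$ before $t$. Since $|Y\alpha'|\le B$, the induction hypothesis for $K(p'',\xi'u)$ gives (2). ∎

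We combine this lemma with the factorization forest theorem.

**Theorem 8 (Simon [7]).** *Given a morphism from $\Gamma^*$ to a finite monoid $M$, every nonempty word has a factorization tree of height at most $9|M|$ whose leaves are letters, and in which each inner node has either two children or children that all have the same idempotent image.*

Apply it to $M_1$. At each level, a sparseness bound $B$ becomes $\max(2B,B')$. So all words are $B$-sparse for one computable $B$. Taking $u=\varepsilon$ in (1) gives the first threshold.

**Theorem 9.** *One can compute $B$ such that, if the machine is tame, $K(q,x)$ depends only on $q$ and $[x]_B$.*

## 5 Bounding the slack

We now bound the slack needed to read a word of a limit language. Climbing consumes slack, and reading restores it. We show that climbing never has to outpace reading by much until the run can move to a smaller limit language.

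### 5.1 A finite graph

Fix $B$ as in Theorem 9. The *node* of a configuration $(q,u)$ is $(q,[u]_B)$. It determines the limit language. The nodes form a finite graph $G$ with two kinds of edges:

- an *up edge* from $(q,m)$ to $(q',[\beta]_B\,m)$ for each up move from $q$ to $q'$ that pushes $\beta$;
- an *excursion edge* from $(q,m)$ to $(r,m)$ for each type $(q,r)$.

Let $Reach(c)$ be the set of nodes of configurations reachable from $c$. The *profile* of $u$ consists of $[u]_B$ and the sets $Reach(q,u)$ for $q\in Q$. Let $D$ be a computable upper bound on the number of pairs formed by a state and a profile.

**Lemma 10.** *If $c\to^*c'$, then $c$ can reach a configuration of height at most $|c|+D$ with the same state and profile as $c'$, by a run that is silent with every slack at least $D+N$.*

*Proof.* The profile of $\beta u$ depends only on $\beta$ and the profile of $u$. Indeed, the runs from $(q,\beta u)$ that never go lower reach exactly the nodes accessible in $G$. The other runs first go lower at some $(q',u)$, and the possible states $q'$ depend only on $q$ and $\beta$.

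Decompose a run from $c$ to $c'$. In its ascending part, delete the excursions and up moves between any two occurrences of the same state and profile. This preserves the final state and profile, and leaves at most $D$ up moves. Finally, make all excursions low. ∎

### 5.2 Routes and exits

Fix a configuration $c$ with $K=K(c)\ne\emptyset$. Among the configurations reachable from $c$ with limit language $K$, choose $c_*$ so that $\mathcal N=Reach(c_*)$ is minimal. By Lemma 10, we may take $|c_*|\le|c|+D$, with a run from $c$ as in that lemma.

The *region* is the set of configurations reachable from $c_*$ whose limit language is $K$. By minimality, every $d$ in the region satisfies $Reach(d)=\mathcal N$.

A *route* is a sequence of consecutive steps among the nodes of $\mathcal N$ with limit language $K$. A step is one of the following:

- an excursion edge, of cost $0$;
- an up edge, of cost $1$;
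- a *jump* to any such node, of cost $D$.

By Lemma 10, a step can be carried out from any configuration of the region that has its source node. We stay in the region, and the height increases by at most the cost.

A route *covers $y$ before $t$* if $y$ can be cut into *pieces* $w_1\cdots w_m$, one for each excursion edge, so that the type of the $i$-th such edge covers $w_i$ before $w_{i+1}\cdots w_mt$. Let $h(y,t)$ be the least cost of such a route, or $\infty$ if there is none.

The value $h(y,t)$ depends on $t$ only through its $\equiv$-class. By (K1) and (K3),
$$t\in K\ \text{ and }\ h(y,t)<\infty\quad\Longrightarrow\quad yt\in K.\tag{3}$$
Moreover,
$$h(y,y't)+h(y',t)\ \le\ h(yy',t)\ \le\ h(y,y't)+h(y',t)+D.\tag{4}$$
For the first inequality, split a route and use the excursion edge at the cut in both halves. For the second, join two routes by a jump.

A word is an *exit* if it is empty or has the form $st$, where $s$ is read with slack $2N$ by an excursion that starts at a node of $\mathcal N$ and ends in a configuration $d$ with
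$$t\in K(d)\subsetneq K.$$

**Lemma 11.** *Let $yt\in V(c_*,k)$ with $k\ge2N$. Suppose that $y$ ends with a letter $a$ and that $at$ is not an exit. Then one of the following holds:*

1. *$h(y,t)\le|y|+k+(D+1)|c_*|$;*
2. *$y=y_1a'y_2$ for a letter $a'$, the word $a'y_2t$ is an exit, and $h(y_2,t)\le|y_2|$.*

*Proof.* Take an accepting run that reads $yt$. Let $\rho$ be its longest prefix in which all configurations have limit language $K$.

Consider a letter read by an up move from height $H$. The whole run starts and ends at heights at most $H-2N$. So this move lies in an excursion that extends from the last earlier visit to height $H-2N$ to the first later one. Call the letter *closed* if this excursion ends within $\rho$, and *open* otherwise.

With slack $2N$, this excursion reads a factor of $yt$ beginning at the letter considered. The rest of $yt$ belongs to the limit language of its last configuration. By (K2), the suffix of $yt$ that starts at an open letter is therefore an exit. In particular, the last letter of $y$ is closed.

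Let $y_2$ be the longest suffix of $y$ made of closed letters. A closed letter read from height $H$ lies in an excursion of the decomposition of $\rho$ whose base is at most $H-2N$. Hence the type of each excursion of this decomposition covers the part of $y_2$ that it reads, before the remaining input.

Take the portion of the decomposition from the excursion reading the first letter of $y_2$ to the one reading the last. Replace its unmatched down moves by jumps. The result is a route covering $y_2$ before $t$.

If $y_2=y$, this route has at most $|c_*|$ jumps. Its number of up edges is at most the base of its last excursion, and so at most $|c_*|+k+|y|$. This is case 1.

Otherwise, the letter $a'$ before $y_2$ is open. Let it be read from height $H$. After that, $\rho$ stays above $H-2N$. The first excursion of the route has base at most $H+1-2N$, hence exactly that base, and the route has no jump. Its last excursion has base at most $H+|y_2|-2N$. So the cost is at most $|y_2|$, which is case 2. ∎

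**Lemma 12.** *Let $z\in K$, and write $z=y_0t_0$, where $t_0$ is the longest suffix of $z$ that is an exit. For every factorization $y_0=yy'$, we have $h(y,y't_0)\le|y|+4DJ$.*

*Proof.* Assume that $y_0\ne\varepsilon$. Since $K(c_*)=K$, Lemma 11 applies to $y_0t_0$. Case 2 is excluded by the choice of $t_0$, so $h(y_0,t_0)<\infty$. In particular, each letter of $y_0$ is covered by a route of cost $0$ before the rest of $z$.

Write $z=a_1\cdots a_n$. For $0\le i\le|y_0|$, put
$$f(i)=h(a_1\cdots a_i,\ a_{i+1}\cdots a_n)-i.$$
Then $f(0)=0$, and $f(i+1)\le f(i)+D$ by (4).

Suppose that $f$ reaches $4DJ$. For $s=0,\dots,J$, take the first index at which $f\ge4Ds$. The value there is less than $4Ds+D$. By Lemma 5, two of these indices $i<j$ are followed by equivalent suffixes of $z$. Put $v=a_{i+1}\cdots a_j$ and $t=a_{j+1}\cdots a_n$. Then $v^mt\equiv t$ for all $m$.

We have $f(j)-f(i)>3D$, and $f(l)\le f(j)$ for all $l\le j$. So the second inequality of (4) gives
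$$h(v,t)\ge|v|+2D,\qquad h(v',t)\ge|v'|-D\ \text{ for each suffix }v'\text{ of }v.$$
The first inequality of (4) now yields
$$h(v'v^m,t)\ \ge\ |v'v^m|+2Dm-D.\tag{5}$$

Since $h(v,t)$ is finite and $t\in K$, all words $v^mt$ belong to $K$ by (3). They begin with the same residue. For a fitting $k_0\ge2N$, the languages $V(c_*,k_0+l\pi)$ increase with $l$, and they stabilize by tameness. So a single language $V(c_*,k)$ with $k\ge2N$ contains every $v^mt$.

Apply Lemma 11 to $v^m$ and $t$, with $m$ large. Its hypothesis holds because $v'$ followed by $t$ is a suffix of $z$ longer than $t_0$, and so is not an exit, for every nonempty suffix $v'$ of $v$. Case 1 contradicts (5). In case 2, the same observation forces $|a'y_2|>|v|$. Then $y_2=v'v^{m'}$ with $v'$ a suffix of $v$ and $m'\ge1$, which again contradicts (5). ∎

### 5.3 A uniform threshold

**Theorem 13.** *One can compute $T\ge2N$ such that, if the machine is tame, then for all $c$ and all $k\ge T$,*
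$$V(c,k)=\{z\in K(c)\mid k\text{ fits }z\text{ at the state of }c\}.$$

*Proof.* Only the inclusion $\supseteq$ needs proof. The *rank* of a limit language is the number of limit languages strictly contained in it. It is less than $D$ by Theorem 9. Define
$$L=4DJ+3D,\qquad T_{-1}=0,\qquad T_r=T_{r-1}+L+N(L+3)+D.$$
We prove that $z\in V(c,k)$ whenever $z\in K(c)$, the rank of $K(c)$ is at most $r$, and $k\ge T_r$ fits $z$. Then $T=T_D$ works. The proof is by induction on $r$ and, for fixed $r$, on $|z|$. We use the notation of Section 5.2 for this $c$.

*Exits can be taken.* Let $d$ be in the region, let $t$ be an exit, and let $k'\ge T_{r-1}+D+2N$ fit $t$ at $d$. We show that $t\in V(d,k')$.

If $t=\varepsilon$, an accepting run from $d$ exists because $K\neq\emptyset$. With low excursions, it is silent.

Otherwise, use Lemma 10 to reach the node at which the excursion of the exit starts. The slack is still at least $T_{r-1}+2N$. Execute that excursion, stretching it by Lemma 4 if it reads a nonempty word. The limit language now has smaller rank, so the induction on $r$ applies to the rest of $t$.

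*Following a cheapest route.* Write $z=y_0t_0$ as in Lemma 12, and take a cheapest route covering $y_0$ before $t_0$. Suppose that an initial part costs $g$ and covers $y$, while the rest costs $g'$ and covers $y'$. By (4) and Lemma 12,
$$g+g'=h(y_0,t_0)\le(|y|+4DJ)+g'+D.$$
Hence $g\le|y|+4DJ+D$.

Go from $c$ to $c_*$, jump to the first node of the route, and follow the route. Between steps, let $d$ be the current configuration and $z'$ the suffix of $z$ not yet covered. Put
$$k'=k+(|z|-|z'|)-(|d|-|c|).$$
Then $k'$ fits $z'$ at $d$. The bound on $g$ gives
$$k'\ge k-L\ge T_{r-1}+N(L+3)+D.$$

If $z'\in V(d,k')$ holds after a step, then it holds before that step, provided that any piece involved has length at most $L$. For an excursion edge this is Lemma 6. The other steps, including the passage from $c$ to $c_*$, are silent. It remains to find a point at which the membership holds.

If all pieces are shorter than $L$, follow the route to its end. There $z'=t_0$ is an exit, and it can be taken.

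Otherwise, stop after the first excursion edge whose piece has length at least $L$, and shorten that piece to its first $L$ letters. At this point $k'\ge k$ and $K(d)=K$. The word $z'$ is a proper suffix of $z$, so it belongs to $K$, and the induction on length applies. ∎

## 6 Decision problems

### 6.1 Regularity of $post^*$ is decidable

The two thresholds bound the size of an automaton for $post^*$.

**Lemma 14.** *One can compute $n$ such that, if $post^*$ is regular, it is represented by automata with at most $n$ states each.*

*Proof.* Suppose that $post^*$ is regular. The machine is tame by Lemma 3.

Let $|v|=T$. An accepting run from $(q,vu)$ with slack $0$ does not depend on $u$ until it first reaches height $|u|$. At that moment its slack is at least $T$. By Theorems 9 and 13, $V((q,vu),0)$ therefore depends only on $q$, $v$ and $[u]_B$. Counting the shorter stacks as well, we get a computable bound on the number of languages $V(c,0)$.

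Take these languages as the states of an automaton. Add a transition $W\xrightarrow{a}W'$ when $aW'\subseteq W$, and make $W$ final when $\varepsilon\in W$. Every word accepted from $W$ belongs to $W$. Conversely, let a run from $c$ with slack $0$ accept $az$. Just after reading $a$, it is in a configuration $c'$ with slack $0$. Then $aV(c',0)\subseteq V(c,0)$ and $z\in V(c',0)$. By induction on length, exactly $W$ is accepted from $W$.

Put in front of this an automaton that reads a stack from the bottom. It remembers the last $T$ letters and the image of the others in $M_B$. On reading a state of the machine, it enters the appropriate $V(c,0)$. By Lemma 3, erasing residues, mirroring and renaming letters gives automata for $post^*$ of computably bounded size. ∎

Candidates can be checked without any regularity assumption. The reason is that $post^*$ is the unique solution of a recurrence on the length of the upper stack.

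**Lemma 15.** *Given a regular set $\mathcal R$ of UPDS configurations, it is decidable whether $\mathcal R=post^*$.*

*Proof.* Reject if some configuration of $\mathcal R$ has an empty lower stack. We use the machine without residues. For $c=((p,\gamma),u)$, put $\mathcal R(c)=\{z\mid\langle p,z^R,\gamma u\rangle\in\mathcal R\}$.

Write $c\leadsto d$ if $|c|=|d|$ and some run from $c$ to $d$ never exceeds this height. We claim that $\mathcal R=post^*$ if and only if, for all $c$, $a$ and $z$:

- $\varepsilon\in\mathcal R(c)$ exactly when some accepting run from $c$ never exceeds height $|c|$;
- $az\in\mathcal R(c)$ exactly when there are $d$ and $c'$ such that $c\leadsto d$, an up move labelled $a$ leads from $d$ to $c'$, and $z\in\mathcal R(c')$.

Indeed, the languages $V(c,0)$ satisfy these conditions. By induction on the length of words, no other family does.

The relation $\leadsto$ is effectively *synchronous*: a finite automaton recognizes it by reading both stacks in parallel from the top. To see this, decompose the run. An excursion based $j$ levels below $|c|$ must have rise at most $j$. Whether a type has such an excursion is decidable and depends only on $\min(j,N)$. The automaton follows the descending part forwards on the first stack and the ascending part backwards on the second. It guesses where they meet, and checks that the remaining stacks are equal.

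The same construction, with a descending part only, handles the accepting runs in the first condition. The relation $z\in\mathcal R(c)$ is a finite union of products of regular languages. Prefixing a letter is also synchronous. So both conditions are first-order statements about synchronous relations, and such statements are decidable [10]. ∎

Apply Lemma 2, compute $n$ by Lemma 14, and test every family of automata with at most $n$ states using Lemma 15. Some test succeeds if and only if $post^*$ is regular. In that case, discard the auxiliary control states and remove $\bot$. This proves the main result.

**Theorem 16.** *Given a UPDS $\mathcal P$ and a regular set $\mathcal C$, it is decidable whether $post^*(\mathcal P,\mathcal C)$ is regular. If it is, finite automata representing it can be computed.*

### 6.2 Regularity of $post^*$ is PSPACE-hard

A non-regular set can be hidden by other successors, and checking that it is always hidden is hard.

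**Theorem 17.** *Deciding whether $post^*(\mathcal P,\mathcal C)$ is regular, with $\mathcal C$ given by nondeterministic automata, is PSPACE-hard.*

*Proof.* By [1, Section 3.1] and Lemma 2, there is a UPDS $(P,\Gamma,\Delta)$ whose set of successors of $\langle p_0,\varepsilon,\bot\rangle$ is not regular. Let $\mathcal B$ be a nondeterministic automaton over a new alphabet $A$, and let $\#$ be another new symbol. Add these symbols without adding rules, and put
$$\mathcal C=\bigl(\{p_0\}\times\{\varepsilon\}\times\bot\#A^*\bigr)\ \cup\ \bigl(P\times\Gamma^*\times\Gamma^*\#\mathcal L(\mathcal B)\bigr).$$

The second set is closed under the rules. If $\mathcal L(\mathcal B)=A^*$, it contains the first, so it equals $post^*(\mathcal C)$. If $v\notin\mathcal L(\mathcal B)$, then the successors whose lower stack ends in $\#v$ form a copy of the non-regular set. Thus $post^*(\mathcal C)$ is regular exactly when $\mathcal B$ is universal, and universality is PSPACE-hard. ∎

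### 6.3 Equality of sets of successors is undecidable

A *max-plus automaton* is a finite automaton with integer weights on its transitions. It maps a nonempty word to the greatest total weight of an accepting path on it, or to $-\infty$ if there is none. Krob proved that it is undecidable whether two such automata compute the same function [11]; see also [12].

Adding one constant to all weights of both automata, we may assume that the weights are nonnegative. We may also assume that neither automaton accepts the empty word. The upper stack can record these functions.

**Theorem 18.** *It is undecidable whether two UPDSs have the same set of successors from a given configuration.*

*Proof.* Let $\mathcal B_1$ and $\mathcal B_2$ be such automata over $A$, with disjoint sets of states. Use the stack alphabet $A\cup\{\bot,\circ,\bullet\}$. A *call* pushes any number of symbols $\circ$, then one $\bullet$, and then pops all of them.

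From $\langle p_0,\varepsilon,\bot\rangle$, the system $\mathcal P_i$ chooses either automaton and simulates a path in it. For a transition with letter $a$ and weight $n$, it pushes $a$ and makes at most $n$ calls. From a final state of $\mathcal B_i$ only, it may switch to a state $f$ that has no rules. So $\mathcal P_1$ and $\mathcal P_2$ have the same successors outside $f$.

The successors of $\mathcal P_i$ in state $f$ are exactly the configurations
$$\langle f,z^R,v^R\bot\rangle\quad\text{with }v\in A^+,\ \ z\in(\circ^*\bullet)^m,\ \ 0\le m\le\mathcal B_i(v).$$
Indeed, only calls pop symbols, each call leaves at most one $\bullet$, and the farthest cell of a nonempty upper stack holds $\bullet$. Conversely, follow an accepting path of weight at least $m$. Use $m$ calls to place the symbols $\bullet$ of $z$ in their final cells, from the farthest to the nearest.

The two sets of successors are therefore equal exactly when $\mathcal B_1$ and $\mathcal B_2$ compute the same function. ∎

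## 7 Related work

The closest work is that of Pommellet, Diaz and Touili [1]. The model, the non-regular example used in Theorem 17 and the construction in Lemma 2 are theirs. They decide reachability of a single configuration and construct regular approximations. We know of no earlier treatment of the regularity problem for UPDSs.

Stearns [4] and Valiant [5] decide whether a deterministic pushdown automaton accepts a regular language by bounding the size of an equivalent finite automaton. We follow this general plan. Our backward machine is nondeterministic, however, and language regularity is undecidable for ordinary nondeterministic pushdown automata. Our bounds rest instead on the suffix closure that overwriting provides.

Jančar [6] decides whether a pushdown process is bisimilar to a finite one, using a decision procedure for bisimilarity as a subroutine. By Theorem 18, the analogous equivalence test is not available here.

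Section 4 is related to the limitedness problem for distance automata, solved by Hashiguchi [8]. The use of factorization forests in such problems is due to Simon [9]. Here the languages attached to transitions are not assumed to be regular, and Lemma 5 supplies the finite information that the argument needs.

Lemmas 4 and 6 adapt standard context-free pumping. The uniqueness argument in Lemma 15 is the one behind Arden's rule. The reduction in Theorem 18 is in the spirit of the one by Hofman, Mayr and Totzke [13] from weighted automata to trace inclusion of one-counter nets.

## 8 Conclusion

Whenever the successors of a regular set of UPDS configurations have an exact finite-automaton representation, it can be computed. When they have none, this can be detected. Both facts hold although two sets of successors cannot be tested for equality in general.

Our bound is nonelementary, because Lemma 7 is iterated along a factorization tree. The exact complexity remains open. The proof also uses regularity of the whole set $post^*$, including the intermediate configurations of runs. It does not settle the regularity problem for a single control state, for the projection onto the upper stack, or for $pre^*$.
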